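# Adjacent and Non-Adjacent Exposure in the $K$-Receiver Broadcast Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secrecy capacity region of the discrete memoryless $K$-receiver degraded broadcast channel (BC) is known when all messages must be jointly secret from an external wiretapper. We ask how far this region can grow when each message need only remain weakly secret after prescribed sets of other messages are exposed. We prove an outer bound for every such channel and every list of exposed sets. The bound is the capacity region once a public link of sufficient rate is added, although the link does not change the joint secrecy region. If each protected receiver and its exposed set form a block of adjacent receivers, the bound has a single-letter form. The largest gain over all channels is then the independence number of a conflict graph, which is $\lceil K/2\rceil$ for adjacent pairs.

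Without adjacency, even the existence of a gain can be undecidable. Using the recent undecidability of linear information inequalities, we give one $K$ and one list, exposing at most three messages at a time, for which no algorithm decides whether a given weighted sum rate can exceed its joint secrecy value. This needs no public link. It holds whenever the receivers share a degraded wiretap channel that has positive secrecy capacity and an optimal input not independent of the wiretapper's output.

## I. Introduction

A transmitter that serves many users must expect some of their messages to reach an adversary by other routes, for example through a compromised device. Joint secrecy protects the remaining messages against every such event, but it makes all users share one secrecy budget. It is natural to ask how much rate is recovered when only certain exposures need to be withstood.

The wiretap channel of Wyner [1] and of Csiszár and Körner [2] was extended to two degraded receivers and an external wiretapper by Bagherikaram *et al.* [3]. Choo and Wong [4] and, independently, Ekrem and Ulukus [5] gave the joint secrecy capacity region for $K$ receivers. A particular feature of [4] is that it imposes three conditions: secrecy of each message, of each *adjacent* pair, and of all messages together. It verifies the first two by handing the wiretapper the codewords of weaker receivers, and it remarks that its coding does not cover non-adjacent receivers. The third condition implies the secrecy of every subset, so adjacency has no effect on the region in [4]. We show that it is decisive once the third condition is relaxed.

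Several relaxations have been studied, including weakly secure network coding [6], secure multiplex coding [7], public and confidential messages [8], and individual secrecy [9], [10]. In all of them some messages serve as randomness for others. We know of no earlier capacity theorem for the degraded BC that allows an arbitrary list of exposed sets. On the negative side, Chan and Grant [11] embedded the cone of almost entropic functions in the capacity regions of specially built multi-hop secure networks. This cone is not polyhedral [12], membership in it is undecidable [13], and so is the validity of linear inequalities on it, even for a fixed number of variables [14].

In this paper, we determine the largest region compatible with a given joint secrecy region and a given list of exposed sets. We evaluate it for adjacent receivers. For non-adjacent receivers, we show that no algorithm can tell in which directions the region of [4] can be improved. The source of undecidability is [14]. Our contribution is to realize it on a single hop, over an ordinary channel such as a binary symmetric wiretap channel, with three exposed messages. With a sufficiently large public link, two exposed messages suffice, while one exposed message still gives a single-letter region.

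Section II describes the model. Section III states the three theorems and gives the coding scheme and its equivocation. Section IV proves the converse. Sections V and VI treat adjacent and non-adjacent receivers, and Section VII concludes.

## II. Channel Model

Boldface letters denote sequences of length $n$, and logarithms are to base 2. We write $[k,l]=\{k,\dots,l\}$, $[K]=[1,K]$ and $W_T=(W_j)_{j\in T}$. Subscripts such as $>k$ have the obvious meaning. The length of a bit string $M$ is $|M|$.

The channel $p(y_1,\dots,y_K,z|x)$, with $K\ge2$, is memoryless, has finite alphabets, and is degraded:
$$X\to Y_1\to\cdots\to Y_K\to Z .$$
The messages $W_1,\dots,W_K$ are independent and uniform. A stochastic encoder maps them to $\mathbf X$, and receiver $k$ estimates $W_k$ from $\mathbf Y_k$.

A *demand* is a pair $(k,T)$ with $T\subseteq[K]\setminus\{k\}$. It asks that $W_k$ stay secret when $W_T$ is exposed. A *demand set* $\mathcal D$ contains at least one demand for each $k$. A tuple $R\ge0$ is achievable if for every $\epsilon>0$ some code has rates at least $R_k-\epsilon$, error probability at most $\epsilon$, and
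$$I(W_k;\mathbf Z,W_T)\le n\epsilon\qquad\text{for all }(k,T)\in\mathcal D. \tag{1}$$
The set of achievable tuples is $\mathcal C(\mathcal D)$.

By the chain rule, joint secrecy corresponds to the demands $(k,[k+1,K])$, and it implies every other demand. The adjacent-pair condition of [4] corresponds to the demands $(k,\{k+1\})$ for $k<K$, together with $(K,\emptyset)$.

An *auxiliary chain* is a Markov chain $U_K\to\cdots\to U_2\to X\to(Y_1,\dots,Y_K,Z)$ of finite random variables. We put $U_1=X$ and take $U_{K+1}$ constant. Define
$$b_k=I(U_k;Z|U_{k+1}),\qquad d_k=I(U_k;Y_k|U_{k+1})-b_k=I(U_k;Y_k|U_{k+1},Z). \tag{2}$$
The joint secrecy region of [4], [5] is
$$\mathcal C=\text{closure of }\{s:\ 0\le s_k\le d_k\text{ for all }k,\text{ for some auxiliary chain}\}. \tag{3}$$

Let $\bar\Gamma^*_K$ be the closure of the set of functions $S\mapsto H(\xi_S)$, where $\xi_1,\dots,\xi_K$ are finite random variables. It is a convex cone [15], and its members are called *almost entropic*. By convexity it contains all conditional entropy functions. For $g\in\bar\Gamma_K^*$ write
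$$g(S|T)=g(S\cup T)-g(T),\qquad \partial g_k=g(k\,|\,[k+1,K]),$$
where braces around singletons are omitted. We say that $g$ *supports* $R$ if $R_k\le g(k|T)$ for all $(k,T)\in\mathcal D$.

We also use three definitions.

- A *public link* of rate $C_0$ is an additional noiseless channel, with input $X_0$ in an alphabet of size $2^{C_0}$, heard by all receivers and the wiretapper. The enlarged channel is again degraded.
- $\mathcal D$ is *adjacent* if $T\cup\{k\}$ is a set of consecutive integers for every $(k,T)\in\mathcal D$.
- $\mathcal D$ is *anchored* if it consists of $(K,\emptyset)$ and the demands $(k,T\cup\{K\})$, where $(k,T)$ ranges over a demand set $\mathcal D'$ on $[K-1]$. We then call $\mathcal D$ the anchored extension of $\mathcal D'$.

## III. The Secrecy Capacity Region

Define
$$\mathcal O(\mathcal D)=\{R\ge0:\ \text{some }g\in\bar\Gamma_K^*\text{ supports }R\text{ and has }\partial g\in\mathcal C\}. \tag{4}$$

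*Theorem 1:* The following hold for every degraded BC and every demand set.

(a) $\mathcal C\subseteq\mathcal C(\mathcal D)\subseteq\mathcal O(\mathcal D)$.

(b) Adding a public link changes neither $\mathcal C$ nor $\mathcal O(\mathcal D)$. With the link, every $R\in\mathcal O(\mathcal D)$ with $\sum_kR_k\le C_0$ is achievable. In particular, $\mathcal C(\mathcal D)=\mathcal O(\mathcal D)$ if $C_0\ge K\log|\mathcal X|$, where $\mathcal X$ is the original input alphabet.

(c) Let $\mathcal D$ be anchored and let $g\in\bar\Gamma^*_K$ support $R$. If some auxiliary chain has $\partial g\le d$ and $\sum_{k<K}R_k\le I(U_K;Z)$, then $R$ is achievable without a link.

Thus $\mathcal O(\mathcal D)$ is exactly the largest secrecy capacity region among degraded channels whose joint secrecy region is $\mathcal C$.

Say that two receivers *conflict* if one of them lies in the exposed set of a demand of the other. Put $\omega_{K+1}(R)=0$ and
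$$\omega_l(R)=\max\Big\{\sum_{k\in A}R_k:\ A\subseteq[l,K]\text{ is pairwise conflicting}\Big\}. \tag{5}$$

*Theorem 2:* (a) If $\mathcal D$ is adjacent, then
$$\mathcal O(\mathcal D)=\big\{R\ge0:\ \big(\omega_k(R)-\omega_{k+1}(R)\big)_{k=1}^K\in\mathcal C\big\}. \tag{6}$$
Moreover $\mathcal C(\mathcal D)\subseteq\alpha\,\mathcal C$, where $\alpha$ is the largest number of pairwise non-conflicting receivers. No smaller factor holds for all degraded channels.

(b) If every demand has $|T|\le1$, with no adjacency assumed, then (6) holds with the maximum in (5) restricted to $|A|\le2$.

For the adjacent-pair condition, $\omega_l=\max_{k\ge l}(R_k+R_{k+1})$ with $R_{K+1}=0$, and $\alpha=\lceil K/2\rceil$. The region (6) is unchanged if each message must survive the exposure of both its neighbors at once, because the conflicts are the same.

For the last theorem, all receivers observe the same output $Y$ of a degraded wiretap channel, and
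$$C_s=\max_{p(x)}\,[I(X;Y)-I(X;Z)]>0 .$$
Call $\mu\in\mathbb Z_{\ge0}^K$ *improvable* if $\max_{R\in\mathcal C(\mathcal D)}\mu\cdot R>\max_{R\in\mathcal C}\mu\cdot R$.

*Theorem 3:* There are an integer $K$ and demand sets $\mathcal D_3,\mathcal D_2$ on $[K]$, with exposed sets of size at most three and two respectively, that have the following property. Fix any channel as above. No algorithm decides whether a given $\mu$ is improvable in either of these cases:

(a) the demand set is $\mathcal D_3$, and some input distribution attaining $C_s$ has $I(X;Z)>0$;

(b) the demand set is $\mathcal D_2$, and a public link of rate $C_0>C_s$ is added.

In both cases the vectors that are not improvable cannot even be computably enumerated.

Case (a) includes binary symmetric wiretap channels with crossover probabilities $0\le p<q<1/2$. The last assertion means that no sound system of mechanically checkable converse proofs covers all directions in which the region of [4] is optimal.

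Theorem 1 is proved in the rest of this section and in Section IV. Theorems 2 and 3 are proved in Sections V and VI.

### A. Proof of Achievability

We use the layered code of [4] to deliver secret seeds. The receivers turn these seeds into correlated one-time pads. In part (c), the ciphertexts travel in the randomization index of the bottom layer. Using a ciphertext as wiretap randomization is a known device [10], [16]. What we exploit is that the upper layers stay secret even when the entire bottom layer is revealed.

*1) Random codebook generation:* The first lemma is essentially the achievability result of [4]. We prove the form that we need.

*Lemma 1:* Fix an auxiliary chain and $\delta>0$. For all large $n$ there is a code for independent uniform bit strings $M_k,M_k'$, $k\in[K]$, with
$$|M_k|\ge n(d_k-\delta),\qquad |M'_k|\ge n(b_k-\delta),$$
that has the following properties. Write $J_k=(M_k,M_k')$. With probability at least $1-\delta$, every receiver $k$ recovers $J_{\ge k}$. Also,
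$$I(M_{[K]};\mathbf Z)\le n\delta,\qquad I(M_{<K};\mathbf Z|J_K)\le n\delta. \tag{7}$$

*Proof:* Let $\tau=\delta/(3K)$, $|M_k|=\lfloor n(d_k-\tau)^+\rfloor$ and $|M_k'|=\lfloor n(b_k-\tau)^+\rfloor$. Draw a superposition codebook $\mathcal B$. Each word $\mathbf u_j(J_{\ge j})$ is generated letter by letter from $\mathbf u_{j+1}(J_{>j})$ according to $p(u_j|u_{j+1})$, and $\mathbf u_1$ is transmitted.

Each layer $j$ either has an empty index or has rate at most $I(U_j;Y_j|U_{j+1})-\tau$. By degradedness and the packing lemma [17], successive typicality decoding recovers $J_{\ge k}$ at receiver $k$ with vanishing average error. In the same way, $M_j'$ can be recovered from $(M_j,J_{>j},\mathbf Z)$. Fano's inequality gives, for every $l$,
$$H(M'_{\le l}|M_{\le l},J_{>l},\mathbf Z,\mathcal B)=o(n).$$
Furthermore,
$$I(J_{\le l};\mathbf Z|J_{>l},\mathcal B)\le n[H(Z|U_{l+1})-H(Z|X)]=n\sum_{j\le l}b_j .$$
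The chain rule now yields
$$I(M_{\le l};\mathbf Z|J_{>l},\mathcal B)\le n\sum_{j\le l}b_j-H(M'_{\le l})+o(n)\le nK\tau+o(n).$$
Add the error probability to the normalized leakages for $l=K$ and $l=K-1$. The sum has mean at most $2K\tau+o(1)$, so it is at most $\delta$ for some codebook. ∎

*2) Key generation:* The next lemma combines privacy amplification [18] with channel simulation [19].

*Lemma 2:* Let $g\in\bar\Gamma_N^*$ support $R$ for a demand set $\mathcal D$ on $[N]$. Let $\epsilon>0$, and set
$$\ell_k=\lfloor n(R_k-\epsilon)^+\rfloor,\qquad \delta=\frac{\epsilon}{(5N+4)|\mathcal D|}.$$
Let $M_1,\dots,M_N$ be independent uniform bit strings with $|M_k|\ge n(\partial g_k-\delta)$. For all large $n$ there are $\ell_k$-bit strings $F_k$, each a function of $M_{\ge k}$, such that
$$H(F_k|F_T)\ge\ell_k-n\epsilon\qquad\text{for all }(k,T)\in\mathcal D. \tag{8}$$

*Proof:* Call $\sum_{(k,T)\in\mathcal D}[\ell_k-H(F_k|F_T)]$ the *defect* of a family of keys. Its terms are nonnegative, so it suffices to make it at most $n\epsilon$. Choose finite random variables $\xi_1,\dots,\xi_N$ with every $H(\xi_k|\xi_T)$ within $\delta$ of $g(k|T)$, and take $n$ independent copies.

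First we hash. Let $\phi_k$ be a uniformly random map into $\{0,1\}^{\ell_k}$, and let $F_k=\phi_k(\boldsymbol\xi_k)$. For a demand $(k,T)$, Jensen's inequality gives
$$\mathbb E_\phi\, H(F_k|\boldsymbol\xi_T)\ \ge\ \mathbb E\big[-\log\big(p(\boldsymbol\xi_k|\boldsymbol\xi_T)+2^{-\ell_k}\big)\big]\ \ge\ \ell_k-3n\delta .$$
The last step holds because $p(\boldsymbol\xi_k|\boldsymbol\xi_T)\le2^{-n(R_k-2\delta)}$ with probability tending to one, and the integrand is always at least $-1$. Since $H(F_k|F_T)\ge H(F_k|\boldsymbol\xi_T)$, we can fix maps with defect at most $3|\mathcal D|n\delta$.

Next we simulate $\boldsymbol\xi_N,\dots,\boldsymbol\xi_1$ in turn, using independent seeds of $L_k=\lceil n(\partial g_k+3\delta)\rceil$ bits. Given $\boldsymbol\xi_{>k}$, assign $\lfloor2^{L_k}q\rfloor$ seed values to each sequence whose conditional probability $q$ is at least $2^{-n(\partial g_k+2\delta)}$. Assign the remaining seed values arbitrarily.

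The sequences below the threshold have vanishing average probability, and rounding loses mass at most $2^{-n\delta}$. So the simulated joint law is within $o(1)$ of the true one in total variation. The keys have $O(n)$ bits, and hence the defect changes by $o(n)$.

Finally, the $k$th seed is longer than $M_k$ by at most $4n\delta+1$ bits. Conditioning on all surplus bits raises the defect by at most $5N|\mathcal D|n\delta$ on average. Fix their best value, and take the other bits of the $k$th seed from $M_k$. The defect is then at most $(5N+4)|\mathcal D|n\delta=n\epsilon$. ∎

*3) Encoding:* Fix $\epsilon>0$.

For part (b), take $g$ as in (4) and $\delta$ as in Lemma 2. Choose an auxiliary chain with $d_k\ge\partial g_k-\delta/2$, and apply Lemma 1 with $\delta/2$. The transmitter draws all $J_k$ at random and sends them with that code. The messages have $\ell_k$ bits. The link carries $P=(W_k\oplus F_k)_{k\le K}$, which fits because $\sum_k\ell_k\le nC_0$.

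For part (c), let $f(S)=g(S|K)$ for $S\subseteq[K-1]$. This function is almost entropic, supports $R_{<K}$ for $\mathcal D'$, and has $\partial f_k=\partial g_k\le d_k$. Apply Lemma 2 to $f$, and Lemma 1 with the same $\delta$. The keys then depend only on $M_{<K}$.

The transmitter draws $J_{<K}$ at random and sets $M_K=W_K$. This message has rate at least $R_K-\epsilon$, since $R_K\le\partial g_K\le d_K$. The index $M_K'$ is $P=(W_k\oplus F_k)_{k<K}$, padded with fresh random bits. It fits because $\sum_{k<K}\ell_k$ is either zero or at most $n(b_K-\epsilon)$.

*4) Decoding and probability of error:* The encrypted messages are uniform and independent of everything else that is drawn. Hence $P$ is uniform and independent of all other indices. In both schemes the indices therefore have exactly the distribution assumed in Lemma 1. With probability at least $1-\epsilon$, every receiver $k$ obtains $P$ and $M_{\ge k}$, and from them its message.

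### B. Equivocation Calculation

Given $P$, an encrypted message and its key determine each other.

In part (b), $P$ is independent of the indices and of the original channel output $\mathbf Z$. For $(k,T)\in\mathcal D$, (7) and (8) give
$$H(W_k|W_T,P,\mathbf Z)=H(F_k|F_T,\mathbf Z)\ge H(F_k|F_T)-I(M_{[K]};\mathbf Z)\ge\ell_k-2n\epsilon .$$

In part (c), the first bound in (7) gives the demand $(K,\emptyset)$. The index $J_K$ determines $W_K$ and $P$, and is independent of $M_{<K}$. For $(k,T)\in\mathcal D'$ we therefore have
$$\begin{aligned}
H(W_k|W_T,W_K,\mathbf Z)&\ge H(W_k|W_T,J_K,\mathbf Z)=H(F_k|F_T,J_K,\mathbf Z)\\
&\ge H(F_k|F_T)-I(M_{<K};\mathbf Z|J_K)\ \ge\ \ell_k-2n\epsilon .
\end{aligned}$$
This proves both achievability claims.

Every $R\in\mathcal O(\mathcal D)$ satisfies $R_k\le g([K])=\sum_j\partial g_j\le\log|\mathcal X|$, because $\sum_jd_j\le\sum_jI(U_j;X|U_{j+1})=H(X)$. So a link of rate $K\log|\mathcal X|$ suffices for all of $\mathcal O(\mathcal D)$.

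## IV. Proof of Converse

The inclusion $\mathcal C\subseteq\mathcal C(\mathcal D)$ follows from Lemma 1, since joint secrecy implies every demand. For the outer bound we argue receiver by receiver, as in [4]. We give the argument in full because our messages need not be jointly secret.

Take a code as in (1) and let $g(S)=\frac1nH(W_S|\mathbf Z)$. Then $g\in\bar\Gamma^*_K$, and $g(k|T)\ge R_k-2\epsilon$ for every demand.

Let $\bar Y_k=(Y_k,\dots,Y_K,Z)$, and define
$$U_{k,i}=(W_{\ge k},\bar Y_k^{i-1},Z_{i+1}^n),\qquad k\in[K],$$
with $U_{K+1,i}$ constant. Each $U_{k,i}$ determines $U_{k+1,i}$. Since the channel is memoryless, $U_{1,i}\to X_i\to\bar Y_{1,i}$ is a Markov chain. By Fano's inequality, for some $\epsilon'$ that vanishes with $\epsilon$,
$$\begin{aligned}
n(\partial g_k-\epsilon')&\le I(W_k;\bar{\mathbf Y}_k|W_{>k},\mathbf Z)\\
&=\sum_{i}I(W_k;\bar Y_{k,i}|W_{>k},\bar Y_k^{i-1},Z_i,Z_{i+1}^n)\\
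&\le\sum_i\big[H(\bar Y_{k,i}|U_{k+1,i},Z_i)-H(\bar Y_{k,i}|U_{k,i},Z_i)\big].
\end{aligned} \tag{9}$$
For $k=1$, replacing $U_{1,i}$ by $X_i$ can only increase the last line.

Let $G$ be an independent uniform time index. Put $U_k=(G,U_{k,G})$ for $2\le k\le K$, and take the input and outputs at time $G$. This is an auxiliary chain, and (9) gives
$$\partial g_k-\epsilon'\le I(U_k;\bar Y_k|U_{k+1},Z)=d_k .$$
Hence $((\partial g_k-\epsilon')^+)_k\in\mathcal C$. The functions $g$ stay bounded as $\epsilon\to0$, and any limit point shows that $R\in\mathcal O(\mathcal D)$. This proves part (a).

It remains to check that a link does not enlarge $\mathcal C$. For an auxiliary chain of the enlarged channel, (2) reads $d_k=I(U_k;Y_k|U_{k+1},X_0,Z)$. The nested variables $U_k'=(U_k,\dots,U_K,X_0)$, $2\le k\le K$, form an auxiliary chain for the original channel. It has the same $d_k$ for $k<K$, and its last value is $I(U_K,X_0;Y_K|Z)\ge d_K$. Theorem 1 is proved. ∎

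We also record the rate transfer property, which relates the forms of $\mathcal C$ given in [4] and [5].

*Lemma 3:* If $s\in\mathcal C$, $s'\ge0$, and $\sum_{j\ge l}s_j'\le\sum_{j\ge l}s_j$ for all $l$, then $s'\in\mathcal C$.

*Proof:* Use Lemma 1 with $|M_k|\ge n(s_k-\delta)$, and concatenate $M_K,\dots,M_1$. Cut this string into consecutive pieces of lengths $\lfloor n(s_k'-K\delta)^+\rfloor$, for $k=K,\dots,1$. Receiver $k$ recovers the piece with index $k$, so $s'$ is achievable under joint secrecy. For the joint secrecy demands, (4) reduces to $\mathcal C$, and Theorem 1(a) applies. ∎

## V. Adjacent Receivers

### A. The region

Let $\mathcal D$ be adjacent and let $g$ support $R$. We claim that $g(A)\ge\sum_{k\in A}R_k$ for every pairwise conflicting set $A$. This is clear for singletons.

If $|A|\ge2$, the smallest and largest members of $A$ conflict. So one of them, say $k$, has a demand $(k,T)$ in which $T$ contains the other. Adjacency forces $T\supseteq A\setminus\{k\}$. Thus $g(k|A\setminus\{k\})\ge g(k|T)\ge R_k$, and the claim follows by induction. Consequently
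$$g([l,K])\ge\omega_l(R)\qquad\text{for all }l. \tag{10}$$
By Lemma 3, the left side of (6) is contained in the right side.

For the reverse inclusion, we construct a supporting $g$ with equality in (10) for all $l$ simultaneously. Non-conflicting receivers will reuse key bits, in analogy with the clique-cover codes of index coding [20].

Write $i\prec j$ if $i<j$ and the two receivers do not conflict. This relation is transitive. Indeed, if $i<j<l$ and a demand of $i$ or $l$ exposes the other, then it also exposes $j$.

Suppose first that $R$ is integral. Form a partially ordered set $Q$ with $R_k$ incomparable copies of each receiver $k$, ordered by $\prec$. Let $Q_l$ consist of the copies of the receivers in $[l,K]$. This set is upward closed, and its largest antichain has size $\omega_l$.

Consider the bipartite graph that joins a left copy of $x$ to a right copy of $y$ whenever $x\prec y$. By Fulkerson's form of Dilworth's theorem [21], a maximum matching in the subgraph on $Q_l$ has $|Q_l|-\omega_l$ edges.

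For $l=K,\dots,1$, enlarge the current matching along augmenting paths until it is maximum on $Q_l$. A matched vertex stays matched under augmentation. The final matching therefore covers at least $|Q_l|-\omega_l$ left vertices of each $Q_l$. It cannot cover more, since all their neighbors lie in $Q_l$.

The matching links $Q$ into disjoint chains, whose top elements are the unmatched left vertices. A chain meets $Q_l$ exactly when its top lies in $Q_l$. So exactly $\omega_l$ chains meet $Q_l$.

Give each chain an independent fair bit. Let $\xi_k$ consist of the bits of the $R_k$ chains that pass through copies of $k$. None of these chains contains a receiver in conflict with $k$. Hence
$$H(\xi_k|\xi_T)=R_k\quad\text{for }(k,T)\in\mathcal D,\qquad H(\xi_{[l,K]})=\omega_l .$$
For real $R$, apply the construction to $\lceil tR\rceil$, divide the entropy function by $t$, and take a limit point as $t\to\infty$. This proves (6).

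### B. The largest gain

Each chain has at most $\alpha$ elements, so $\sum_{k\ge l}R_k\le\alpha\,\omega_l(R)$. By (6) and Lemma 3, every $R\in\mathcal O(\mathcal D)$ has $R/\alpha\in\mathcal C$.

To show that $\alpha$ is attained, let all receivers observe the same $Y$, with $C_s>0$. Then
$$\mathcal C=\Big\{s\ge0:\ \sum_ks_k\le C_s\Big\}. \tag{11}$$
One inclusion holds because $\sum_kd_k=I(X;Y)-I(X;Z)$. For the other, let $X$ attain $C_s$ and pass it through a cascade of erasure channels, so that $U_k$ reveals $X$ with probability $\lambda_k$. Here $1=\lambda_1\ge\dots\ge\lambda_{K+1}=0$. This gives
$$d_k=(\lambda_k-\lambda_{k+1})C_s,\qquad I(U_K;Z)=\lambda_KI(X;Z). \tag{12}$$

Now give rate $C_s$ to each of $\alpha$ non-conflicting receivers, and rate zero to the others. Then $\omega_1=C_s$, so this tuple is achievable with a sufficiently large link. Its sum rate is $\alpha C_s$. Theorem 2(a) is proved.

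### C. One exposed message

Suppose that every demand has $|T|\le1$, and restrict (5) to $|A|\le2$. Then (10) is immediate and gives one inclusion as before.

For the other, let $R$ be integral and let $q>K$ be prime. For $k=K,\dots,1$, choose an $R_k$-dimensional subspace $V_k$ within the first $\omega_k$ coordinates of $\mathbb F_q^{\omega_1}$. We require $V_k\cap V_j=\{0\}$ for every $j>k$ in conflict with $k$. Since $R_k+R_j\le\omega_k$, each successive basis vector has only to avoid at most $K$ proper subspaces, which is possible because $q>K$.

Let $\xi_k$ be the restriction to $V_k$ of one uniformly random linear functional. The entropy function of these variables, divided by $\log q$, supports $R$ and has $g([l,K])\le\omega_l$. Passing to real $R$ as above and applying Lemma 3 proves Theorem 2(b). ∎

## VI. Non-Adjacent Receivers

We use the following result without proof.

*Fact [14]:* There is an integer $m$ for which the set of integer vectors $a=(a_S)_{\emptyset\ne S\subseteq[m]}$ satisfying $\sum_Sa_Sh(S)\ge0$ for all $h\in\bar\Gamma_m^*$ is not computably enumerable.

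Call such vectors *valid*. We turn each $a$ into a weight vector $\mu$. The use of a complementary rate to bound an entropy from above is adapted from [11].

### A. The demand sets

Let $E=[m]$. Introduce receivers $v_S$ and $c_S$ for each nonempty $S\subseteq E$, and a receiver $e_S$ for each $S$ with $|S|\ge2$. Number them $1,\dots,K-1$, so that $K=3(2^m-1)-m+1$. Write $S^-=S\setminus\{\max S\}$. The demand set $\mathcal D'$ on $[K-1]$ consists of
$$\begin{aligned}
&(v_S,\emptyset)\ \text{ and }\ (c_S,\{v_S,v_j\}) &&\text{for all } S \text{ and } j\in S,\\
&(e_S,\{v_{S^-}\})\ \text{ and }\ (c_{j},\{v_j,e_S\}) &&\text{for }|S|\ge2\text{ and }j=\max S .
\end{aligned} \tag{13}$$
Let $\mathcal D_3$ be the anchored extension of $\mathcal D'$. Let $\mathcal D_2$ consist of $\mathcal D'$ and the demands $(K,\{v_E,x\})$ for all $x<K$.

### B. From rates to entropies

Let $R$ be achievable for $\mathcal D_3$ or $\mathcal D_2$, with or without a link. By Theorem 1 and (11), some almost entropic $g$ with $g([K])\le C_s$ supports $R$. Put
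$$\rho_0=C_s-R_K,\qquad \rho=\rho_0+K(\rho_0-R_{v_E}),\qquad \sigma_S=\rho-R_{c_S}-R_{v_S}.$$

We claim that some $f\in\bar\Gamma^*_{K-1}$ supports $R_{<K}$ for $\mathcal D'$ and has $f([K-1])\le\rho$.

- For $\mathcal D_3$, take $f=g(\cdot|K)$. Then $R_{v_E}\le f([K-1])\le\rho_0$, so $\rho_0\le\rho$.
- For $\mathcal D_2$, take the restriction of $g$. The demands of receiver $K$ give $f(\{v_E,x\})\le\rho_0$, and hence $f(x|v_E)\le\rho_0-R_{v_E}$, for all $x<K$. Thus $f([K-1])\le f(v_E)+\sum_xf(x|v_E)\le\rho$.

Whenever $(c_S,\{v_S,x\})$ is a demand, it follows that
$$f(\{v_S,x\})\le\rho-R_{c_S},\qquad f(x|v_S)\le\sigma_S. \tag{14}$$

Define $h(S)=f(\{v_j:j\in S\})$, which belongs to $\bar\Gamma^*_m$. By (14),
$$h(S)\le f(v_S)+\sum_{j\in S}f(v_j|v_S)\le\rho-R_{c_S}+|S|\sigma_S=:\overline h(S). \tag{15}$$

For a lower bound, let $|S|\ge2$, $j=\max S$ and $A=\{v_i:i\in S^-\}$. The triangle inequality for conditional entropy and (14) give
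$$\begin{aligned}
R_{e_S}\le f(e_S|v_{S^-})&\le f(A|v_{S^-})+f(v_j|A)+f(e_S|v_j)\\
&\le|S^-|\sigma_{S^-}+h(S)-h(S^-)+\sigma_{j}.
\end{aligned}$$
By induction $h\ge\underline h$, where
$$\underline h(j)=R_{v_j},\qquad \underline h(S)=\underline h(S^-)+R_{e_S}-|S^-|\sigma_{S^-}-\sigma_{\max S}. \tag{16}$$

Each $\overline h(S)$ and each $-\underline h(S)$ is an integer linear form in $\rho_0,R_1,\dots,R_{K-1}$. In each form the coefficient of $\rho_0$ is nonnegative and the other coefficients are nonpositive. The identity
$$\sum_{a_S>0}a_S\overline h(S)+\sum_{a_S<0}a_S\underline h(S)=\mu_K\rho_0-\sum_{k<K}\mu_kR_k=\mu_KC_s-\mu\cdot R \tag{17}$$
therefore defines a vector $\mu\in\mathbb Z_{\ge0}^K$. It is computable from $a$ and does not depend on the channel.

The left side of (17) is at least $\sum_Sa_Sh(S)$. So if $a$ is valid, every achievable $R$ satisfies $\mu\cdot R\le\mu_KC_s$.

### C. From entropies to rates

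Now let $h\in\bar\Gamma_m^*$ be arbitrary. For small $\theta>0$ set
$$\begin{aligned}
R_{v_S}&=\theta h(S),& R_{c_S}&=\theta[h(E)-h(S)],\\
R_{e_S}&=\theta[h(S)-h(S^-)],& R_K&=C_s-\theta h(E).
\end{aligned} \tag{18}$$
Put $\pi(v_S)=S$, $\pi(c_S)=E$, $\pi(e_S)=\{\max S\}$ and $\pi(K)=\emptyset$. Define
$$g(A)=\theta\,h\Big(\bigcup_{x\in A}\pi(x)\Big)+R_K\,\mathbf 1\{K\in A\}.$$
This function is almost entropic and has $g([K])=C_s$. Substitution shows that $g(k|T)=R_k$ for every demand of $\mathcal D_3$ and of $\mathcal D_2$.

The tuple (18) is achievable for all small $\theta$ in both cases of Theorem 3.

- In case (a), use (12) with an optimal input that has $I(X;Z)>0$ and with $\lambda_k=g([k,K])/C_s$. Then $d=\partial g$. As $\theta\to0$, we have $I(U_K;Z)\to I(X;Z)>0$, while $\sum_{k<K}R_k\to0$. So Theorem 1(c) applies.
- In case (b), $\sum_kR_k\to C_s<C_0$, so Theorem 1(b) applies.

At the tuple (18) we have $\rho=\rho_0=\theta h(E)$, and every $\sigma_S$ is zero. Hence $\underline h=\overline h=\theta h$, and (17) becomes
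$$\mu_KC_s-\mu\cdot R=\theta\sum_Sa_Sh(S).$$
If $a$ is not valid, a violating $h$ thus gives an achievable tuple with $\mu\cdot R>\mu_KC_s$.

By (11), $\max_{R\in\mathcal C}\mu\cdot R=C_s\max_k\mu_k$. Since $\mathcal C\subseteq\mathcal C(\mathcal D)$, we conclude that
$$a\text{ is valid}\iff\mu_K=\max_k\mu_k\ \text{ and }\ \mu\text{ is not improvable}.$$
An enumeration of the vectors that are not improvable would therefore enumerate the valid vectors, contrary to the Fact. Theorem 3 is proved. ∎

*Remark 1:* The construction has an explicit consequence that does not rely on [14]. For any real vector $h$, achievability of (18) forces $h\in\bar\Gamma^*_m$, by (15) and (16). So $\bar\Gamma_m^*$ is the conic hull of an affine preimage of the capacity region. Since $\bar\Gamma_4^*$ is not polyhedral [12], the choice $m=4$ gives a capacity region for $K=42$ that is not a polytope, in both cases of Theorem 3. The joint secrecy region of the same channel is the simplex (11).

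*Remark 2:* Anchoring alone does not cause the difficulty. Take a channel as in case (a), the anchored extension of an *adjacent* $\mathcal D'$, and weights with $\mu_K=\max_k\mu_k$. Let $\beta$ be the largest total weight of a pairwise non-conflicting subset of $[K-1]$.

The chain decomposition of Section V, with (10) applied to $g(\cdot|K)$, gives $\sum_{k<K}\mu_kR_k\le\beta(C_s-R_K)$. By Theorem 1(c), equality with $R_K<C_s$ is attained when the receivers of the heaviest subset share one key of small rate. Hence $\mu$ is improvable exactly when $\beta>\mu_K$, which is a finite check.

## VII. Conclusion

We have determined the largest region into which the joint secrecy region of a degraded $K$-receiver BC can grow when only prescribed exposures must be withstood. It is attained with a sufficiently large public link. For adjacent receivers it has a single-letter form, and reuse of key bits is optimal. For non-adjacent receivers, whether a weighted sum rate improves at all can be undecidable, with the channel, the number of receivers and the demands all fixed.

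The outer bound is not tight for every channel without a link, as identical receivers with a constant $Z$ show. We leave open the general region in that setting, and whether two exposed messages already give undecidability on a binary symmetric wiretap channel. Theorem 3 concerns exact comparison and does not exclude numerical approximation of the region.
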